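# The Accuracy of Dual Learning: A Sharp Margin Bound and a Multi-Step Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual learning trains a forward and a backward translator to undo each other. Zhao, Xia, Qin, Xia and Liu (2020) gave a formula for the resulting accuracy. It rests on an assumption about the trained translators and contains the unknown probability that training corrects an error. We remove both. For a family of tabular updates that includes round-trip retraining, back-translation and policy optimization, we bound the final error by the margins of the vanilla translators and one quantity measurable on monolingual data. An explicit schedule drives that quantity to zero. When all meanings are equally hard, the odds of error predicted by the earlier analysis can be raised to an arbitrary power, so alignment errors can be removed. Our bound is essentially attained, and no procedure can improve on it by more than a factor of about two. The upper bounds extend to multi-step dual learning with any number of languages.

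## 1 INTRODUCTION

Learning problems often come in pairs. An English-to-German translator has a German-to-English counterpart, and a speech recognizer has a speech synthesizer. Composing the two members of a pair should return the input, and this can be checked without labels.

Dual learning (He et al., 2016) turns this check into a training signal. It starts from two *vanilla* translators trained on parallel text and improves their round trip on monolingual text. A successful round trip does not certify a correct translation, because two errors can cancel. This is called the *alignment problem*.

Zhao et al. (2020) studied the accuracy $p^d_{12}$ of the resulting forward translator. Let $\bar s$ be the probability that the vanilla round trip succeeds through a correct translation, and $\bar a$ the probability that it succeeds through a wrong one. They assume that training preserves every successful round trip. Their Theorem 1 then reads

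$$p^d_{12}=\bar s+\alpha(1-\bar s-\bar a),\tag{1}$$

where $\alpha$ is the probability that training repairs a failed round trip correctly. A further hypothesis on $\alpha$ gives

$$p^d_{12}=(1-\Gamma_{\rm rec})\,\frac{\bar s}{\bar s+\bar a},\tag{2}$$

where $\Gamma_{\rm rec}$ is the probability that reconstruction fails after training.

Since $\alpha$ is itself an accuracy of the trained model, (1) does not predict the outcome. Its proof also takes for granted that a sentence reconstructed before training stays as right or as wrong as it was. This caps (1) at $1-\bar a$. We therefore ask:

- *What accuracy do the vanilla translators guarantee for dual learning, and can it exceed $1-\bar a$?*
- *Can a different procedure, or the use of more languages, guarantee more?*

### 1.1 OUR CONTRIBUTIONS

We answer both questions in the cluster model of Zhao et al., with translators stored as tables over meanings.

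**Dual learning theory.** We assign to each meaning a margin $m$, determined by how well the vanilla translators handle it. Theorem 1 bounds the error after any sequence of updates. For equally likely meanings and perfect reconstruction it states

$$1-p^d_{12}\le\inf_{\tau\ge0}\mathbb E(1-\tau m)_+ .$$

With a softened initialization, this gives for any vanilla translators whose accuracies satisfy $p_{12}+p_{21}>1$

$$p^d_{12}\ \ge\ \frac{(p_{12}+p_{21}-1)^2}{(p_{12}+p_{21}-1)^2+\sigma^2}.\tag{3}$$

Here $\sigma^2$ is the variance, across meanings, of the sum of the two accuracies. Theorem 2 gives a schedule whose guarantee contains no parameter of the outcome. When all meanings are equally hard, it reaches accuracy at least $\bar s^\beta/(\bar s^\beta+\bar a^\beta)$ for any chosen $\beta\ge1$. The best case of (2) is $\beta=1$.

**Optimality.** Theorem 3 shows that, for a given list of margins, the bound is attained up to one meaning, and every procedure incurs about half of it in the worst case. The term for imperfect reconstruction is also sharp.

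**Multi-step dual learning.** Theorem 4 extends the bound to $k$ languages with arbitrary dependence between translation routes. If the routes are uncorrelated and their mean accuracy exceeds $1/2$ by a fixed amount, the error is $O(1/k)$. If they are also independent, it is exponentially small in $k$.

### 1.2 RELATED WORK

Reconstruction was used for semi-supervised translation by He et al. (2016) and Cheng et al. (2016), and back-translation by Sennrich et al. (2016). The closest work is Zhao et al. (2020), from which we take the model, the question and the multi-step framework.

Galanti et al. (2018) pointed out that reconstruction cannot distinguish the true translator from a permuted one. Xu et al. (2020) showed that the global optima of a dual reconstruction objective have the right marginals and maximal mutual information. These conditions leave the permutation undetermined. De Bézenac et al. (2019) argued that cycle-consistent image models favor maps of low transport cost. We identify the cost that tabular dual learning favors and derive the accuracy from it.

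Raising a matrix to a power and rescaling its rows and columns is a known way to solve assignment and transport problems (Sharify et al., 2011; Chizat, 2024; Lipinski and Buze, 2026). The averaging step in Theorem 2 is a form of the scaling iteration of Knight et al. (2014). Its decreasing loss follows the argument of Csiszár (1975), an idea that Mohri et al. (2025) applied to self-improvement. We claim no new result about matrix scaling.

Bounds in terms of the mean and variance of a margin are known for voting classifiers (Breiman, 2001), and (3) has the form of the C-bound of Lacasse et al. (2006). The expression $\inf_\tau\mathbb E(1-\tau m)_+$ is the buffered probability of Mafusalov and Uryasev (2018). A vote is correct at every input with a positive margin. That is false for two translators running in opposite directions, so we prove an inequality for the total margin of the mistranslated meanings.

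## 2 PRELIMINARIES

Each language space $S_i$ is partitioned into $N\ge2$ clusters of sentences with the same meaning, and the oracle translator is a bijection between clusters. For the analysis we number the clusters so that the oracle is the identity. The learner does not know this numbering.

Let $\mu$ and $\nu$ be the distributions of meanings in $S_1$ and $S_2$, both of full support. We take $\nu=\mu$, although the proof of Theorem 1 does not use $\nu$. Expectations and variances are over $c\sim\mu$.

Let $P(y|x)$ be the probability that the vanilla translator $T_{12}$ sends a random sentence of cluster $x$ into cluster $y$. Define $Q(x|y)$ from $T_{21}$ in the same way. The translators may be deterministic on sentences.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $p_{12}(c)=P(c\vert c)$, $p_{21}(c)=Q(c\vert c)$ | vanilla accuracies on meaning $c$ |
| $p_{12}$, $p_{21}$ | their expectations |
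| $\sigma^2$ | variance of $p_{12}(c)+p_{21}(c)$ |
| $s(c)=p_{12}(c)p_{21}(c)$ | probability of a correct round trip |
| $a(c)=\sum_{y\ne c}P(y\vert c)Q(c\vert y)$ | probability of the alignment problem |
| $\bar s$, $\bar a$ | their expectations |
| $p^d_{12}$, $p^m_{12}$ | accuracy after dual and multi-step dual learning |

In a round trip, the backward translator thus receives a random sentence of the intermediate cluster. For this round trip, $\bar s=p_{12}p^r_{21}+\lambda$ and $\bar a=p_{\rm align}$ in the notation of Zhao et al.

We write $\langle A,w\rangle=\sum_{x,y}A(x,y)w(x,y)$ and $\operatorname{logit}p=\ln\frac p{1-p}$. Total variation distance is denoted by TV. A function of the form $u(x)+v(y)$ is *separable*. A separable function has the same integral under any two measures with the same marginals.

For a trained translator $T^d_{12}$, let $A$ be the law of $(X,T^d_{12}(X))$ with $X\sim\mu$, and let $\mu'$ be its second marginal. Then $p^d_{12}=\sum_cA(c,c)$. The *mismatch* of the translator is

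$$\Gamma=\mathrm{TV}(\mu',\mu).$$

It compares the output with monolingual target text and needs no labels.

Let $\tilde A$ be the law of $(T^d_{21}(Y),Y)$ with $Y\sim\nu$. Comparing second marginals gives $\Gamma\le\mathrm{TV}(A,\tilde A)$. If the meanings are equally likely and the trained translators have tables $P',Q'$, then

$$\Gamma\le1-\frac1N\sum_{x,y}\min\{P'(y|x),Q'(x|y)\}\le1-\frac1N\sum_{x,y}P'(y|x)Q'(x|y)=\Gamma_{\rm rec}.$$

In that case $\Gamma_{\rm rec}$ may replace $\Gamma$ in all our guarantees.

## 3 THEORETICAL STUDY OF DUAL LEARNING ACCURACY

Every permutation reconstructs perfectly with its inverse, so a guarantee must use something about how training proceeds. We consider the following family.

> **Algorithm 1: Tabular Dual Learning**
>
> **Require:** vanilla tables $P,Q$ and monolingual data.
>
> 1. Choose a start. The *plain start* is $P_0=P$, $Q_0=Q$, and requires positive entries. The *softened start* is $P_0(y|x)\propto e^{P(y|x)}$, $Q_0(x|y)\propto e^{Q(x|y)}$, and is always available.
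> 2. In each round, form a new forward table, a new backward table, or both:
> $$P_{\rm new}(y|x)\propto h(y)\prod_jR_j(x,y)^{e_j},\qquad Q_{\rm new}(x|y)\propto h'(x)\prod_jR_j(x,y)^{e'_j}.\tag{4}$$
> The $R_j$ range over $P_0$, $Q_0$ and all tables formed so far. The exponents in each product are nonnegative and not all zero. The functions $h,h'$ are positive and otherwise arbitrary.
> 3. Stop at any time. Decode the last forward table greedily (take a most likely $y$) or by sampling.

Appendix A shows that (4) covers round-trip retraining, EM on a reconstruction likelihood, back-translation, and KL-regularized policy optimization with the reward of He et al. These may be mixed in any order.

By induction, the logarithm of every table equals $b_1\ln P_0+b_2\ln Q_0$ plus a separable function, with $b_1,b_2\ge0$ and $b_1+b_2>0$. For the last forward table, put $b=b_1+b_2$ and $\omega=b_1/b$. Both numbers are determined by the chosen exponents. Define the *score*

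$$w(x,y)=\omega\ln P_0(y|x)+(1-\omega)\ln Q_0(x|y).$$

A run is *balanced* if $\omega=1/2$. This holds, for example, if the first round retrains both translators on their successful round trips and $P_0,Q_0$ are not used again.

The *drift* of a translator with joint law $A$ is

$$\rho=\max\{\langle A'-A,w\rangle:\ A'\text{ is a distribution with the same marginals as }A\}.$$

Like $\Gamma$, it does not depend on the oracle.

**Lemma 1.** *The outcome of Algorithm 1 has $\rho=0$ under greedy decoding, and $\rho\le(\ln N)/b$ under sampling.*

*Proof.* Let $P^d$ be the last forward table. Since $\ln P^d-bw$ is separable, $b\langle A'-A,w\rangle=\langle A'-A,\ln P^d\rangle$. Under greedy decoding, $A$ is supported on row maxima of $\ln P^d$, so this is at most $0$. Under sampling, $\langle A',\ln P^d\rangle\le0$, and $-\langle A,\ln P^d\rangle$ is a conditional entropy, hence at most $\ln N$. ∎

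We call $m$ a *margin with range $B$* if some function $z$ differs from $w$ by a separable function and satisfies

$$z(c,c)=m(c),\qquad -B\le z(x,y)\le0\quad(x\ne y).\tag{5}$$

**Lemma 2.** *The following are margins.*

1. *For the plain start, $m(c)=\omega\operatorname{logit}p_{12}(c)+(1-\omega)\operatorname{logit}p_{21}(c)$, with $B=\max(-w)$.*
2. *For the plain start and a balanced run, $m(c)=\frac12\ln\frac{s(c)}{a(c)}$, with $B=\max(-w)$.*
3. *For the softened start, $m(c)=\omega(2p_{12}(c)-1)+(1-\omega)(2p_{21}(c)-1)$, with $B=1$.*

*Proof.* For $x\ne y$ we have $P(y|x)\le1-p_{12}(x)$, $Q(x|y)\le1-p_{21}(y)$ and $P(y|x)Q(x|y)\le a(x)\le1$. Hence (5) holds for the respective choices

$$z=w-\omega\ln(1-p_{12}(x))-(1-\omega)\ln(1-p_{21}(y)),$$

$$z=w-\tfrac12\ln a(x),$$

$$z=\omega\big(P(y|x)-1+p_{12}(x)\big)+(1-\omega)\big(Q(x|y)-1+p_{21}(y)\big).\qquad∎$$

We can now state the main result.

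**Theorem 1.** *Let $m$ be any margin with range $B$. Every translator with mismatch $\Gamma$ and drift $\rho$ satisfies*

$$1-p^d_{12}\ \le\ \Gamma+\inf_{\tau\ge0}\Big\{\mathbb E(1-\tau m)_++\tau(B\Gamma+\rho)\Big\}\tag{6}$$

*and, if $m$ is not identically zero,*

$$p^d_{12}\ \ge\ \frac{(\mathbb Em-B\Gamma-\rho)_+^2}{\mathbb Em^2}-\Gamma.\tag{7}$$

*For the greedily decoded outcome of any run of Algorithm 1, both bounds hold with $\rho=0$.*

*Proof.* Let $F$ be the restriction of $A$ to the wrong pairs $x\ne y$. It has mass $\mu(c)-A(c,c)$ in row $c$ and mass $\mu'(c)-A(c,c)$ in column $c$. Let $f(c)$ be the smaller of the two. Then $0\le f\le\mu$. Since $\sum_c\min\{\mu(c),\mu'(c)\}=1-\Gamma$, we have

$$\sum_cf(c)=1-\Gamma-p^d_{12}.\tag{8}$$

We rearrange $F$ into a measure $F'$ with the same marginals. First put mass $f(c)$ on $(c,c)$. This leaves $(\mu-\mu')_+$ in the rows and $(\mu'-\mu)_+$ in the columns. Couple these remainders arbitrarily. They have mass $\Gamma$ and disjoint supports, so their coupling lies on wrong pairs.

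The distribution $A-F+F'$ has the same marginals as $A$. Therefore

$$\rho\ \ge\ \langle F'-F,w\rangle=\langle F'-F,z\rangle\ \ge\ \sum_cf(c)m(c)-B\Gamma.\tag{9}$$

The last step uses (5): $\langle F,z\rangle\le0$, and the wrong pairs of $F'$ contribute at least $-B\Gamma$.

For $\tau\ge0$, inequality (9) gives

$$\sum_cf(c)=\sum_cf(c)(1-\tau m(c))+\tau\sum_cf(c)m(c)\le\mathbb E(1-\tau m)_++\tau(B\Gamma+\rho).$$

With (8) this proves (6). By (9), the Cauchy–Schwarz inequality and (8),

$$\mathbb Em-B\Gamma-\rho\le\sum_c(\mu(c)-f(c))m(c)\le\sqrt{(p^d_{12}+\Gamma)\,\mathbb Em^2},$$

which proves (7). The last claim is Lemma 1. ∎

In the next two paragraphs the run is balanced and $\Gamma=\rho=0$.

**Comparison with the vanilla translators.** Margin 3 turns (7) into (3). So if $p_{12}+p_{21}>1$, the softened start gives $p^d_{12}>p_{12}$ whenever

$$\sigma^2<(p_{12}+p_{21}-1)^2\,\frac{1-p_{12}}{p_{12}}.$$

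If $p_{12}(c)+p_{21}(c)>1$ for every $c$, then margins 1 and 3 are positive, and (6) gives $p^d_{12}=1$ from either start.

**The alignment problem.** For the plain start, margin 2 and $(1-t)_+\le e^{-t}$ give

$$1-p^d_{12}\le\inf_{t\ge0}\mathbb E\big(a(c)/s(c)\big)^t.$$

This is zero if $a(c)<s(c)$ for all $c$, whereas (1) leaves an error of at least $\bar a$.

There is also a criterion that is exact apart from ties. When $\Gamma=\rho=0$, the law $A$ maximizes $\langle A,w\rangle$ among couplings of $\mu$ with itself. Its wrong part has equal row and column sums, so it decomposes into cycles. Hence $p^d_{12}=1$ if every cycle of two or more distinct meanings satisfies $\sum_iw(c_i,c_{i+1})<\sum_iw(c_i,c_i)$. If some cycle satisfies the reverse strict inequality, the diagonal coupling is not optimal and $p^d_{12}<1$.

**Other training methods.** Bounds (6) and (7) apply to any translator, including a neural one, once $\Gamma$ and $\rho$ are measured. Only Lemma 1 uses the tabular updates.

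The only feature of the outcome left in Theorem 1 for Algorithm 1 is $\Gamma$. We now remove it. Fix $\beta\ge1$ and run the balanced schedule

$$P_1(y|x)\propto\big(P_0(y|x)Q_0(x|y)\big)^\beta,\qquad Q_1(x|y)\propto\big(P_0(y|x)Q_0(x|y)\big)^\beta,\tag{10}$$

$$P_{t+1}(y|x)\propto\sqrt{P_t(y|x)\,\nu(y)Q_t(x|y)},\qquad Q_{t+1}(x|y)\propto\sqrt{Q_t(x|y)\,\mu(x)P_t(y|x)}\quad(t\ge1).\tag{11}$$

Step (10) is sharpened round-trip retraining. Step (11) averages each table geometrically with its back-translation update. Put

$$A_t=\mu(x)P_t(y|x),\quad\tilde A_t=\nu(y)Q_t(x|y),\quad D_t=\mathrm{TV}(A_t,\tilde A_t),\quad L_t=-\mathbb E\ln\big(P_t(c|c)Q_t(c|c)\big).$$

Thus $L_t$ is the true translation loss summed over both directions, while $D_t$ needs no labels.

**Theorem 2.** *Run (10)–(11) and decode by sampling.*

*(a) Step (11), applied to any pair of positive tables, gives $L_{t+1}\le L_t-D_t^2$.*

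*(b) Among rounds $1,\dots,M$, output the one with the smallest $D_t$. For every margin $m$ with range $B$ and every $\tau\ge0$,*

$$1-p^d_{12}\le\mathbb E(1-\tau m)_++(1+\tau B)\sqrt{\frac{2\beta L_0}{M}}+\frac{\tau\ln N}{2\beta}.$$

*(c) Both $A_t$ and $\tilde A_t$ converge to the unique positive coupling $\Pi$ of $\mu$ and $\nu$ for which $\ln\Pi-\beta\ln(P_0Q_0)$ is separable. For the plain start, the limiting accuracies satisfy*

$$p^d_{12}=p^d_{21}=\sum_c\Pi(c,c)\ \ge\ \exp\mathbb E\ln\frac{s(c)^\beta}{s(c)^\beta+a(c)^\beta}.\tag{12}$$

*Proof.* **(a)** Let $G=\sqrt{A_t\tilde A_t}$ and $Z=\sum_{x,y}G(x,y)$. Put $g(x)=\sum_yG(x,y)/\mu(x)$ and $g'(y)=\sum_xG(x,y)/\nu(y)$. Then (11) gives

$$P_{t+1}(y|x)Q_{t+1}(x|y)=\frac{P_t(y|x)Q_t(x|y)}{g(x)g'(y)}.\tag{13}$$

By Jensen's inequality, $L_{t+1}-L_t=\mathbb E\ln g+\mathbb E\ln g'\le2\ln Z$. By Cauchy–Schwarz,

$$D_t=\tfrac12\sum\Big|\sqrt{A_t}-\sqrt{\tilde A_t}\Big|\Big(\sqrt{A_t}+\sqrt{\tilde A_t}\Big)\le\sqrt{1-Z^2}.$$

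Hence $2\ln Z\le\ln(1-D_t^2)\le-D_t^2$.

**(b)** Since $\beta\ge1$, all row and column sums of $(P_0Q_0)^\beta$ are at most $1$. So $L_1\le2\beta L_0$. Part (a) and $L_{M+1}\ge0$ give $\sum_{t=1}^MD_t^2\le2\beta L_0$. The chosen round therefore has $\Gamma\le D_t\le\sqrt{2\beta L_0/M}$. Every round $t\ge1$ has $b=2\beta$, so $\rho\le(\ln N)/(2\beta)$ by Lemma 1. Now apply (6).

**(c)** By (13), the quantity $-\langle\mu\otimes\nu,\ln(P_tQ_t)\rangle$ has the same increments as $L_t$, so it does not increase for $t\ge1$. Its terms are nonnegative, so all table entries stay bounded away from zero. Part (a) also gives $D_t\to0$.

Every limit point $\Pi$ of $A_t$ is therefore a positive coupling of $\mu$ and $\nu$. Separable functions form a closed subspace, so $\ln\Pi-\beta\ln(P_0Q_0)$ is separable. Two such couplings satisfy $\langle\Pi-\Pi',\ln\Pi-\ln\Pi'\rangle=0$ and are therefore equal. This proves convergence.

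Let $P_\infty(y|x)=\Pi(x,y)/\mu(x)$. The function $\ln(P_\infty/P_1)$ is separable, so its mean under the diagonal coupling equals its mean under $\Pi$. The latter is an average of KL divergences and is nonnegative. Thus

$$\ln\mathbb EP_\infty(c|c)\ge\mathbb E\ln P_\infty(c|c)\ge\mathbb E\ln P_1(c|c).$$

For the plain start, $\sum_{y\ne c}(P(y|c)Q(c|y))^\beta\le a(c)^\beta$. Hence $P_1(c|c)\ge s(c)^\beta/(s(c)^\beta+a(c)^\beta)$, which gives (12). ∎

**The role of $\beta$.** If $s$ and $a$ do not depend on the meaning, (12) becomes $p^d_{12}\ge\bar s^\beta/(\bar s^\beta+\bar a^\beta)$. At $\beta=1$ this is the best case of (2), now proved without its assumption or its hypothesis. If $\bar s>\bar a$, every $\beta>1$ gives strictly more. For general instances, taking $\beta=M^{1/3}$ in (b) gives error at most $\mathbb E(1-\tau m)_++O(M^{-1/3})$ for each fixed $\tau$.

We turn to lower bounds. An *instance* consists of positive tables $P,Q$ and an oracle, on equally likely meanings. A *procedure* is any rule, possibly randomized, that maps $P,Q,\mu,\nu$ to a translator. We use the plain start and $\omega=1/2$.

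**Theorem 3.** *Fix reals $m_1\le\dots\le m_N$. Let $n$ be the largest index with $m_1+\dots+m_n<0$, and suppose $n\ge2$. Let $\mathcal I$ be the set of instances in which margin 1 of each source cluster $c$ is at least $m_c$.*

*(a) When $\Gamma=\rho=0$, the right side of (6) is at most $(n+1)/N$ throughout $\mathcal I$. On some instance in $\mathcal I$, every translator with $\Gamma=\rho=0$ has error $n/N$.*

*(b) Every procedure has expected error at least $n/(2N)$ on some instance in $\mathcal I$.*

*(c) Separately, for every $N\ge3$ and $m_0>0$, some instance with constant margin $m_0$ has a greedy outcome of Algorithm 1 with $\Gamma=1/N$ for which (6) is an equality.*

*Proof.* For (a) and (b) we use a cyclic construction. Let $S(t)=1/(1+e^{-t})$. For $c\le n$, with indices modulo $n$, set

$$P(c|c)=S(\xi_c),\quad P(c+1|c)=S(-\xi_c),\quad Q(c|c)=S(-\zeta_c),\quad Q(c-1|c)=S(\zeta_c).$$

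For $c>n$, set $P(c|c)=Q(c|c)=1$. Then mix both tables with the uniform table at weight $\varepsilon$.

Consider two oracles: the identity, and the *shift*, which rotates $1,\dots,n$ and fixes the rest. As $\varepsilon\to0$, the margin of $c\le n$ tends to $(\xi_c-\zeta_c)/2$ under the identity and to $(\zeta_{c+1}-\xi_c)/2$ under the shift. All other margins tend to $+\infty$. Put $\eta=-(m_1+\dots+m_n)/n>0$.

**(a)** The upper bound is trivial if $n=N$. Otherwise $m_1+\dots+m_{n+1}\ge0$, so $m_{n+1}>0$. With $\tau=1/m_{n+1}$,

$$\mathbb E(1-\tau m)_+\le\frac1N\sum_{c\le n+1}(1-\tau m_c)\le\frac{n+1}N.$$

For the second claim, take the identity oracle, $\zeta_c=0$ and $\xi_c=2m_c+\eta$. This instance lies in $\mathcal I$ for small $\varepsilon$. The total score of the shift minus that of the identity tends to $-\frac12\sum_c\xi_c=n\eta/2>0$. Every other permutation uses an entry whose score tends to $-\infty$.

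The couplings of two uniform distributions are mixtures of permutations (Birkhoff's theorem). So for small $\varepsilon$ the shift is the unique optimal coupling, and $\Gamma=\rho=0$ forces it. It makes $n$ errors.

**(b)** Set $\zeta_1=0$, $\xi_c=\zeta_c+2(m_c+\eta)$ and $\zeta_{c+1}=\xi_c+2(m_c+\eta)$. The recursion closes up because $\sum_{c\le n}(m_c+\eta)=0$. Under both oracles the margin of $c\le n$ tends to $m_c+\eta$, so both instances lie in $\mathcal I$ for small $\varepsilon$.

The procedure receives the same input in both, and the oracles disagree on $n$ meanings. Its two expected errors therefore sum to at least $n/N$.

**(c)** Take the identity oracle and $B=(N-2)m_0$. Let $z(c,c)=m_0$, let $z(c,c+1)=0$ for $c<N$, and let $z=-B$ elsewhere. Let $P$ and $Q$ be the row and column normalizations of $e^z$. Then $m_0$ is a margin with range $B$.

One balanced update produces $P^d(y|x)\propto e^{z(x,y)+m_0y}$. Greedy decoding may send each $x<N$ to $x+1$, and it sends $N$ to itself. Then $\Gamma=1/N$ and the error is $(N-1)/N=\Gamma(1+B/m_0)$. This is the value of the bound (6) at $\tau=1/m_0$. ∎

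**The role of parallel data.** A few additional parallel pairs do not remove the lower bound. Take $r$ disjoint copies of the construction in (b), with independently chosen oracles. Then $d$ pairs reveal the oracle on at most $d$ copies, and the expected error is still at least $(1-d/r)\,n/(2N)$.

## 4 EXTENSION: MULTI-STEP DUAL LEARNING WITH $k$ LANGUAGES

Zhao et al. proposed closing the loop through auxiliary languages and analyzed the case of three languages. Theorem 1 applies to any number, because margins add over routes.

A *route* is a direct translator between $S_1$ and $S_2$, or a composition $S_1\to S_i\to S_2$ or $S_2\to S_i\to S_1$ with $3\le i\le k$. There are $J=2(k-1)$ routes. Route $j$ has table $R_j(x,y)$ and accuracy $q_j(c)=R_j(c,c)$ on meaning $c$.

> **Algorithm 2: Tabular Multi-Step Dual Learning**
>
> **Require:** the tables of the $J$ routes and monolingual data.
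>
> 1. Form a starting table $R_{j,0}$ for each route, either all plain or all softened.
> 2. Apply updates (4), with every $R_{j,0}$ available as a factor.
> 3. Stop at any time and decode the last forward table.

### 4.1 THEORETICAL ANALYSIS

As before, the logarithm of the last forward table is $bw$ plus a separable function. Now $w=\sum_j\omega_j\ln R_{j,0}$, with $\omega_j\ge0$ and $\sum_j\omega_j=1$.

**Theorem 4.** *The greedy outcome of Algorithm 2 satisfies (6) and (7), with $p^m_{12}$ in place of $p^d_{12}$, with $\rho=0$, and with*

- *$m=\sum_j\omega_j\operatorname{logit}q_j$ and $B=\max(-w)$ for the plain start;*
- *$m=\sum_j\omega_j(2q_j-1)$ and $B=1$ for the softened start.*

*In particular, take the softened start, equal weights and $\Gamma=0$. Suppose that $q=\frac1J\sum_j\mathbb Eq_j>\frac12$ and that $\operatorname{Cov}(q_i,q_j)\le\lambda_0$ for $i\ne j$, where $\lambda_0\ge0$. Then*

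$$1-p^m_{12}\le\frac{V}{(q-\frac12)^2+V},\qquad V=\frac{q(1-q)}J+\lambda_0.\tag{14}$$

*If the $q_j(c)$ are independent, then also $1-p^m_{12}\le e^{-2J(q-1/2)^2}$. Without assuming $\Gamma=0$, a schedule of $M$ rounds with sampled output achieves both bounds up to an additive $O(M^{-1/3})$.*

*Proof.* Lemma 1 and Theorem 1 use only the separability of $\ln P^d-bw$ and property (5). To obtain (5), treat each forward route as $P$ and each backward route as $Q$ in the proof of Lemma 2, and sum with weights $\omega_j$.

Now take the softened start and equal weights. Then $\mathbb Em=2q-1$. Since $0\le q_j\le1$, we have $\operatorname{Var}q_j\le\mathbb Eq_j(1-\mathbb Eq_j)$. By concavity, these variances average at most $q(1-q)$. Hence $\operatorname{Var}m\le4V$, and (7) gives (14).

Under independence, Hoeffding's lemma gives

$$\mathbb E(1-\tau m)_+\le\mathbb Ee^{-\tau m}\le\exp\big(-\tau(2q-1)+\tau^2/(2J)\big).$$

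Taking $\tau=J(2q-1)$ in (6) proves the exponential bound.

For the last claim, let $P_0$ be the normalized product of $R_{j,0}^{2/J}$ over the forward routes. Define $Q_0$ likewise from the backward routes. Then $\frac12\ln(P_0Q_0)-w$ is separable, so Theorem 2(b) applies with the same margin and $\beta=M^{1/3}$. Use the same $\tau$ for the exponential bound. For (14), use $\tau=\mathbb Em/\mathbb Em^2$ with $(1-2t)_+\le(1-t)^2$; this gives $\mathbb E(1-2\tau m)_+\le\operatorname{Var}m/\mathbb Em^2$, and we apply Theorem 2(b) at $2\tau$. ∎

**When another language helps.** Suppose $\mathbb Em>0$, and give a small weight to a new route with margin $m'$. By differentiation, the guarantee $(\mathbb Em)^2/\mathbb Em^2$ strictly increases if

$$\mathbb Em'\cdot\mathbb Em^2>\mathbb Em\cdot\mathbb E[mm'].$$

When $m'$ is uncorrelated with $m$, this reads $\mathbb Em'\cdot\operatorname{Var}m>0$. So with the softened start, any uncorrelated route of accuracy above $1/2$ improves a guarantee that is not already $1$.

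## 5 EXAMPLES OF DUAL LEARNING

We report no experiments. Two exactly solvable examples compare our results with (1) and (2).

**Passing the alignment ceiling.** Take two equally likely meanings, with $(p_{12}(c),p_{21}(c))$ equal to $(0.3,0.9)$ for the first and $(0.9,0.3)$ for the second. Then $\bar s=0.27$, $\bar a=0.25$ and $\sigma=0$. The table $PQ$ has diagonal entries $0.27,0.27$ and off-diagonal entries $0.49,0.01$. Rescaling rows and columns preserves cross ratios, so the limit in Theorem 2(c) has accuracy $27^\beta/(27^\beta+7^\beta)$.

**Table 2: Accuracy in the first example**

| Method or formula | Accuracy |
|---|---|
| Vanilla translator | 0.600 |
| Greedy decoding of $P$, of $Q$, or of $PQ$ | 0.500 |
| Formula (2) with $\Gamma_{\rm rec}=0$ | 0.519 |
| Largest value allowed by (1) | 0.750 |
| Theorem 2, $\beta=1$ | 0.794 |
| Theorem 2, $\beta=2$ | 0.937 |
| Either limit, decoded greedily | 1.000 |

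**Averages are not enough.** Take $N=2n$ equally likely meanings. Both translators are correct on the first $n$ and send all others to meaning $1$. Then $\bar s=1/2$ and $\bar a=0$, so (2) predicts accuracy $1$ under perfect reconstruction.

However, the tables are the same for every choice of the oracle on the last $n$ meanings. Averaging over these choices shows that every procedure has accuracy at most $1/2+1/N$ for one of them. So no procedure can guarantee (2) in general, and a valid replacement must account for variation across meanings.

## 6 CONCLUSIONS

Tabular dual learning preserves the score of the vanilla translators up to scale and separable terms. This yields an accuracy bound with no assumption on which errors training corrects, and it shows that alignment errors can be removed. The bound is essentially attained, is optimal among all procedures up to a factor of about two, and extends to any number of languages. We have not closed that factor of two, and we have not bounded the drift of neural networks trained by stochastic gradients.

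## A DERIVATION OF THE UPDATES

Let $P,Q$ be the current tables. Each of the following steps, carried out exactly, has the form (4). The steps for the other direction are symmetric.

**Round-trip retraining.** Given that a round trip from $x$ succeeds, its intermediate meaning has law proportional to $P(y|x)Q(x|y)$. Maximum likelihood on the successful round trips returns this law.

**EM on reconstruction.** For the objective $\sum_x\mu(x)\ln r(x)$ with $r(x)=\sum_yP(y|x)Q(x|y)$, the expected counts are $\mu(x)P(y|x)Q(x|y)/r(x)$. The new tables are their row and column normalizations.

**Back-translation.** The synthetic pairs have law $\nu(y)Q(x|y)$. Maximum likelihood gives $P_{\rm new}(y|x)\propto\nu(y)Q(x|y)$.

**Policy optimization.** Take the reward $\theta\ln\mathrm{LM}(y)+(1-\theta)\ln Q(x|y)$, where LM is a positive language model and $0\le\theta\le1$. For $\kappa>0$ and $\kappa_0\ge0$, maximize over distributions $p$ the expected reward minus $\kappa\,\mathrm{KL}(p\,\|\,P(\cdot|x))+\kappa_0\,\mathrm{KL}(p\,\|\,P_0(\cdot|x))$. The second penalty keeps the model near what it learned from parallel data. The maximizer is

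$$p(y)\propto\Big(\mathrm{LM}(y)^\theta\,Q(x|y)^{1-\theta}\,P(y|x)^\kappa\,P_0(y|x)^{\kappa_0}\Big)^{1/(\kappa+\kappa_0)}.$$
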